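\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,text={16.5cm,25.2cm},centering]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\CF}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\renewcommand\P{\operatorname{\mathbf{P}}}
\newcommand\E{\operatorname{\mathbf{E}}}

\begin{document}

\title{Dynkin Games with Gamma Wiener--Hopf Factors:\\ When the Thresholds Have No Closed Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the discounted Dynkin game with payoffs $x-\delta$ and $x+\delta$ for a L\'evy process
whose Wiener--Hopf factors, at the discount rate, are gamma laws with shapes in $(0,1]$.
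The verification theorem of Aspirot, Mordecki and Sosa applies to the whole family.
We prove that the pair of optimal thresholds, as a function of $\delta$, has a closed form if and only if
at least one shape equals $1$, that is, if and only if the process does not jump in both directions.
A closed form may use finitely many steps, each solving a linear differential equation, a first order
algebraic differential equation, or a nondegenerate finite system of equations in functions already obtained.
In the remaining cases, which include each driftless normal inverse Gaussian process at one discount rate,
the thresholds are governed by a fifth Painlev\'e transcendent.
\end{abstract}

\section{Introduction}

In a Dynkin game \cite{dynkin} two players observe a process $X$, and either of them may stop it.
The min player pays the max player a discounted amount, which is $G_1(X)$ if the max player stopped
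and $G_2(X)\geq G_1(X)$ otherwise.
Ekstr\"om and Peskir \cite{ep} proved the existence of a Nash equilibrium in a general Markovian setting.
When $X$ is a L\'evy process, equilibria have been computed for processes with one-sided jumps \cite{bk}
and with exponential jumps \cite{gk}.

For one-sided problems with one player, such restrictions on the jumps are not needed.
If $S$ is the supremum of $X$ up to an independent exponential time with the discount rate as parameter,
the optimal threshold for the reward $x-\delta$ is $\delta+\E S$ (see \cite{dlt,ks}).
Aspirot, Mordecki and Sosa \cite{ams}, following \cite{mo}, extended this approach to games.
Their verification theorem represents the value through $S$, the corresponding infimum $I$,
and two averaging functions.
For the affine payoffs $x\mp\delta$, and exponential laws of $S$ and $-I$ (possibly with an atom),
they reduce the game to one equation in elementary functions.
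For a futures contract in Kou's model they arrive at six such equations.
They also suggest, by analogy with diffusions, that knowing the laws of $S$ and $I$ should make
an explicit solution possible.

We show that this fails for the affine game as soon as the two exponential laws are replaced by gamma laws
with shapes less than one.
The densities of $S$ and $I$ are still elementary, and the verification theorem still applies.
However, on no interval of values of $\delta$ are both thresholds obtained from a nondegenerate finite system of
equations, even if the system may contain Bessel, hypergeometric or elliptic functions,
their primitives, and their inverses.
If one of the two laws is exponential, a single equation suffices.
This locates the exact limit of explicit solvability within the family.
We know of no earlier impossibility result of this kind for a stopping game.

The proof draws on three bodies of work.
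Reducing a two-sided problem to a pair of equations built from the Wiener--Hopf factors is an old idea
(see Kemperman \cite{kemperman}).
Painlev\'e equations are also known to arise from convolution equations on an interval.
Myers \cite{myers} and Atas and Bogomolny \cite{ab} found the third one for the Macdonald kernels,
which correspond to our symmetric case.
Claeys, Its and Krasovsky \cite{cik} found the fifth one for Toeplitz determinants whose symbol is the discrete
analogue of ours.
Our derivation uses integration by parts in the manner of Tracy and Widom \cite{tw}.

Finally, the irreducibility of Painlev\'e equations has a long history, and we do not claim it as new.
Watanabe \cite{watanabe} treated the fifth equation in the sense of Umemura \cite{umemura},
which does not allow implicit transcendental equations such as those in \cite{ams}.
The Galois groupoid gives more information (Casale \cite{casale}).
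It was computed for general parameter values by Casale and Davy \cite{cd},
and flags of foliations for the Painlev\'e equations are studied in the recent preprint \cite{flags}.
We need a statement about one particular solution, for every pair of shapes, with implicit equations allowed,
and we prove it directly.
The idea of combining the Galois group $SL_2$ of a linearization with one nonlinear obstruction is taken from
Casale and Weil \cite{cw}.

Section \ref{s:pre} introduces the game, the processes and the meaning of a closed form.
Section \ref{s:main} states and proves the results.
Section \ref{s:ex} specializes them to some familiar processes, and Section \ref{s:con} concludes.

\section{Preliminaries}\label{s:pre}

Let $X$ be a L\'evy process that starts from $x$ under $\P_x$. Write $\P=\P_0$ and $\E e^{zX_t}=e^{t\Psi(z)}$.
Let $e_r$ be an independent exponential time with parameter $r>0$,
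and let $S$ and $I$ be the supremum and the infimum of $X$ on $[0,e_r]$.
For $\delta>0$, the \emph{affine game} has expected payoff
$$
\E_x\left(e^{-r\tau}(X_\tau-\delta)\mathbf 1_{\{\tau\leq\sigma,\ \tau<\infty\}}
+e^{-r\sigma}(X_\sigma+\delta)\mathbf 1_{\{\sigma<\tau\}}\right),
$$
which is maximized over stopping times $\tau$ and minimized over stopping times $\sigma$.

\begin{proposition}[Theorem 1 and Proposition 3 in \cite{ams}, for affine payoffs]\label{p:ver}
Assume that $\Psi(\pm\varepsilon)<r$ for some $\varepsilon>0$.
Let $x_I<x_S$, and let $Q_I,Q_S$ be continuous non-decreasing functions that vanish on $[x_I,\infty)$ and
$(-\infty,x_S]$ respectively. Suppose that
\begin{equation}\label{e:V}
V(x)=\E_xQ_I(I)+\E_xQ_S(S)
\end{equation}
equals $x+\delta$ for $x\leq x_I$, equals $x-\delta$ for $x\geq x_S$, and satisfies $|V(x)-x|\leq\delta$ in between.
Then $V$ is the value of the affine game, and the entrance times into $(-\infty,x_I]$ and $[x_S,\infty)$
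form a Nash equilibrium.
\end{proposition}

We work with the following processes. Their existence is a case of a result of Rogers \cite{rogers},
and the verification is short.

\begin{proposition}\label{p:proc}
For $r,\lambda_+,\lambda_->0$ and $\alpha_+,\alpha_-\in(0,1]$ there is a L\'evy process with
\begin{equation}\label{e:psi}
\Psi(z)=r-r\Theta(z),\qquad \Theta(z)=(1-z/\lambda_+)^{\alpha_+}(1+z/\lambda_-)^{\alpha_-}.
\end{equation}
It has positive jumps if and only if $\alpha_+<1$, and negative jumps if and only if $\alpha_-<1$.
Under $\P$, the variables $S$ and $-I$ have the respective densities $f_+$ and $f_-$, where
$$
f_\pm(y)=\lambda_\pm^{\alpha_\pm}y^{\alpha_\pm-1}e^{-\lambda_\pm y}/\Gamma(\alpha_\pm),\qquad y>0.
$$
\end{proposition}

\begin{proof}
If $\alpha_+=\alpha_-=1$ this is a Brownian motion with drift.
Otherwise $(\Psi(z)-\Psi'(0)z)/z^2$ is holomorphic off $(-\infty,-\lambda_-]\cup[\lambda_+,\infty)$
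and decays like a power at infinity. Cauchy's formula gives
$$
\Psi(z)=\Psi'(0)z+\sum_\pm\frac{r\sin\pi\alpha_\pm}{\pi}\int_{\lambda_\pm}^\infty
\frac{z^2\,|\Theta(\pm t)|}{t^2(t\mp z)}\,dt .
$$
As $z^2/(t^2(t-z))=\int_0^\infty(e^{zy}-1-zy)e^{-ty}dy$, this is a L\'evy--Khintchine formula.
The jump density at $\pm y$ is
$r\pi^{-1}\sin(\pi\alpha_\pm)\int_{\lambda_\pm}^\infty e^{-ty}|\Theta(\pm t)|\,dt$.
The laws of $S$ and $I$ follow from $r/(r-\Psi)=1/\Theta$ and the uniqueness of the Wiener--Hopf factorization
\cite[Ch.~VI]{bertoin}.
\end{proof}

The next definition is meant to be generous. All germs are holomorphic germs in one complex variable.

\begin{definition}[Closed form]\label{d:cf}
The class $\CF$ of germs that have a closed form is the smallest class that contains the polynomials,
at every point, and has the following properties.
\begin{itemize}
\item[\rm(C1)] Sums, products and derivatives of germs in $\CF$ at the same point are in $\CF$.
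\item[\rm(C2)] If a square matrix $A$ has entries in $\CF$, so does every solution of $Y'=AY$.
\item[\rm(C3)] If a germ $f$ satisfies $P(f,f')=0$, where $P$ is a nonzero polynomial with coefficients in $\CF$,
then $f\in\CF$.
\item[\rm(C4)] Let the germs $x_1,\dots,x_n$ at $x_0$ satisfy
$\Phi_l(x,x_1(x),\dots,x_n(x))=0$ for $1\leq l\leq n$.
Here each $\Phi_l(x,y_1,\dots,y_n)$ is a polynomial in $x$ and in finitely many $g_{ij}(y_i)$,
where $g_{ij}\in\CF$ is a germ at $x_i(x_0)$.
If $\det(\partial\Phi_l/\partial y_i)$ is not identically zero along the solution, then $x_1,\dots,x_n\in\CF$.
\end{itemize}
\end{definition}

Rule (C3) includes quotients, algebraic equations and primitives, and (C4) includes compositions and inverses.
Thus $\CF$ contains the elementary, incomplete gamma, Bessel, hypergeometric, elliptic and Lambert functions.
The equation in \cite[Theorem 2]{ams} is of type (C4), and so is the system (I)--(VI) of that paper
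at any nondegenerate solution.

\section{Main result}\label{s:main}

\begin{theorem}\label{t:1}
Consider the affine game for the process \eqref{e:psi}, discounted at the rate $r$ that appears in \eqref{e:psi}.
\begin{itemize}
\item[\rm(i)] For every $\delta>0$ there are averaging functions as required in Proposition \ref{p:ver}.
The continuation region $\{x\colon|V(x)-x|<\delta\}$ is the interval $(x_I(\delta),x_S(\delta))$,
and its endpoints are real analytic in $\delta$.
\item[\rm(ii)] If $\alpha_+=1$ or $\alpha_-=1$, then $x_I$ and $x_S$ have a closed form at every $\delta_0>0$.
\item[\rm(iii)] If $\alpha_+<1$ and $\alpha_-<1$, there is no $\delta_0>0$ at which both $x_I$ and $x_S$
have a closed form.
\end{itemize}
\end{theorem}

The obstruction in (iii) is the following link with a Painlev\'e equation.
Put $L=\lambda_++\lambda_-$ and
\begin{equation}\label{e:K}
M=\big(\alpha_+\xi+(1-\xi^2)\eta\big)\big(\alpha_-\xi+(1-\xi^2)\eta\big),
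\qquad K=\frac L2\,\xi\eta-\frac{M}{2u}.
\end{equation}
A dot always denotes the derivative with respect to $u$.

\begin{theorem}\label{t:2}
In the setting of Theorem \ref{t:1}, let $\alpha_+,\alpha_-<1$. The system
\begin{equation}\label{e:ham}
\dot\xi=\partial_\eta K,\qquad\dot\eta=-\partial_\xi K
\end{equation}
has a real analytic solution on $(0,\infty)$, with $\xi>0$ and $|\xi|+|\eta|=O(ue^{-Lu/2})$ as $u\to\infty$,
such that
\begin{equation}\label{e:link}
-\frac{x_I''(\delta)\,x_S''(\delta)}{(x_S'(\delta)-x_I'(\delta))^4}=\frac{M(\xi(u),\eta(u))}{u^2},
\qquad u=x_S(\delta)-x_I(\delta).
\end{equation}
As a function of $Lu$, $\xi^2$ solves the fifth Painlev\'e equation with parameters
$\big(\frac12(\alpha_+-\alpha_-)^2,\ 0,\ 1-\alpha_+-\alpha_-,\ -\frac12\big)$.
\end{theorem}

\begin{remark}
Theorem \ref{t:1}(iii) concerns the thresholds as functions of $\delta$, and not their values at a single $\delta$.
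It does not exclude infinite series or general definite integrals depending on a parameter.
Indeed, Lemmas \ref{l:sys} and \ref{l:game} compute the thresholds through a geometrically convergent series.
\end{remark}

\subsection{Averaging functions and thresholds}

As in \cite{ams}, we take the width $u>0$ of the continuation region as the parameter.
A hat denotes the Laplace transform.
We have $f_\pm(y)=\int e^{-ty}\gamma_\pm(dt)$, where
$$
\gamma_\pm(dt)=\frac{\sin\pi\alpha_\pm}{\pi}\,(t/\lambda_\pm-1)^{-\alpha_\pm}\mathbf 1_{\{t>\lambda_\pm\}}\,dt
$$
if $\alpha_\pm<1$, and $\gamma_\pm$ is a mass $\lambda_\pm$ at the point $\lambda_\pm$ if $\alpha_\pm=1$.
Hence $\hat f_\pm(z)=(1+z/\lambda_\pm)^{-\alpha_\pm}=\int(z+t)^{-1}\gamma_\pm(dt)$. Define
$$
w_\pm(dt)=\frac{e^{-ut}\gamma_\pm(dt)}{\hat f_\mp(t)},\qquad
C_\pm g(z)=\int\frac{g(t)}{z+t}\,w_\pm(dt),
$$
and note that
\begin{equation}\label{e:mult}
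zC_\pm g+C_\pm(tg)=\int g\,dw_\pm .
\end{equation}

\begin{lemma}\label{l:sys}
For every pair of polynomials $(P_+,P_-)$, called the data, the system
\begin{equation}\label{e:sys}
g_+=P_++C_-g_-,\qquad g_-=P_-+C_+g_+
\end{equation}
has exactly one continuous solution of polynomial growth on $[0,\infty)$.
It is analytic in $(u,z)$, and its derivatives have polynomial growth in $z$.
If the data are non-negative on $[0,\infty)$, so is the solution.
\end{lemma}

\begin{proof}
If $g$ has polynomial growth, then $C_\pm g=O(1/(1+z))=O(\hat f_\pm)$.
So $(g_+-P_+,g_--P_-)$ must lie in the Banach space of continuous pairs $(h_+,h_-)$ with norm
$\max_\pm\sup|h_\pm|/\hat f_\mp$.
Since $C_\pm\hat f_\mp\leq e^{-\lambda_\pm u}\hat f_\pm$, the map $(h_+,h_-)\mapsto(C_-h_-,C_+h_+)$
has norm at most $e^{-u\min\lambda_\pm}<1$ in this space.
It preserves positivity, and it extends holomorphically to $\Re u>0$ with the corresponding bound.
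The Neumann series gives existence, uniqueness, positivity and analyticity in $u$.
The statements about $z$ are read off from \eqref{e:sys}.
\end{proof}

Let $(a_+,b_+)$ and $(b_-,a_-)$ be the solutions with data $(1,0)$ and $(0,1)$. Thus
$$
a_\pm=1+C_\mp b_\pm\geq1,\qquad b_\pm=C_\pm a_\pm>0.
$$
Put $\mu_\pm=\int a_\pm\,dw_\pm$.
As $u\to\infty$, the mass of $w_\pm$ is $O(e^{-\lambda_\pm u})$. Therefore, uniformly in $z\geq0$,
\begin{equation}\label{e:asy}
a_\pm\to1,\qquad b_\pm=O(e^{-\lambda_\pm u}),\qquad\mu_\pm=O(e^{-\lambda_\pm u}).
\end{equation}
We have $\partial_u(C_\pm g)=C_\pm(\dot g-tg)$.
By \eqref{e:mult}, the pair $(\dot a_+,\dot b_+-zb_+)$ solves \eqref{e:sys} with data $(0,-\mu_+)$.
Uniqueness, and the same argument with the signs exchanged, give
\begin{equation}\label{e:du}
\dot a_\pm=-\mu_\pm b_\mp,\qquad\dot b_\pm=zb_\pm-\mu_\pm a_\mp .
\end{equation}
It follows that $(a_+a_--b_+b_-)(0)$ does not depend on $u$, and by \eqref{e:asy} it equals $1$. Now set
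$$
p_\pm=a_\mp(0)-b_\mp(0),\qquad U_\pm=p_\pm a_\pm+p_\mp b_\mp,\qquad
c_\pm=U_\pm'(0).
$$
The pair $(U_+,U_-)$ solves \eqref{e:sys} with data $(p_+,p_-)$, and
\begin{equation}\label{e:U0}
U_\pm(0)=(a_+a_--b_+b_-)(0)=1,\qquad c_\pm=-\int t^{-2}U_\mp\,dw_\mp .
\end{equation}
From \eqref{e:du} we get
\begin{equation}\label{e:dp}
\dot p_\pm=\mu_\mp p_\mp,\qquad\dot U_\pm=zp_\mp b_\mp,\qquad\dot c_\pm=p_\mp b_\mp(0).
\end{equation}

\begin{lemma}\label{l:game}
Define functions of $u>0$ by
\begin{equation}\label{e:thr}
2\delta=u-\sum_\pm\Big(\frac{\alpha_\pm}{\lambda_\pm}+c_\pm\Big),\qquad
x_S=\delta+\frac{\alpha_+}{\lambda_+}+c_+,\qquad x_I=-\delta-\frac{\alpha_-}{\lambda_-}-c_- .
\end{equation}
Then $u\mapsto\delta$ is an analytic diffeomorphism of $(0,\infty)$,
and Theorem \ref{t:1}(i) holds with these thresholds. Moreover,
\begin{equation}\label{e:curv}
2\dot\delta=p_+p_-=\P(S-I\leq u),\qquad
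\mu_+\mu_-=-\frac{x_I''(\delta)\,x_S''(\delta)}{(x_S'(\delta)-x_I'(\delta))^4}.
\end{equation}
\end{lemma}

\begin{proof}
Observe that $x_S-x_I=u$. For $s\geq0$ let
\begin{equation}\label{e:A}
A_\pm(s)=p_\pm s+\int\frac{e^{-ts}-1+ts}{t^2}\,U_\mp(t)\,w_\mp(dt).
\end{equation}
Then $z^2\hat A_\pm=p_\pm+C_\mp U_\mp=U_\pm$. In view of \eqref{e:U0},
\begin{equation}\label{e:A2}
A_\pm(s)=s+c_\pm+\int e^{-ts}\hat A_\mp(t)\,w_\mp(dt).
\end{equation}
Take $Q_S(x)=A_+((x-x_S)^+)$ and $Q_I(x)=-A_-((x_I-x)^+)$, and define $V$ by \eqref{e:V}.
For $x=x_S+s$ with $s\geq0$ we have
\begin{align*}
\E_xQ_I(I)&=-\int_0^\infty A_-(y)f_-(u+s+y)\,dy=-\int e^{-ts}\hat f_+(t)\hat A_-(t)\,w_-(dt),\\
\E_xQ_S(S)&=\E A_+(s+S)=s+\frac{\alpha_+}{\lambda_+}+c_++\int e^{-ts}\hat f_+(t)\hat A_-(t)\,w_-(dt),
\end{align*}
where the second line uses \eqref{e:A2}.
So $V(x)=x-\delta$ for $x\geq x_S$. In the same way, $V(x)=x+\delta$ for $x\leq x_I$.

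The functions $Q_I,Q_S$ are Lipschitz and $I,S$ have densities.
Hence $V$ is $C^1$, with $V'(x)=\E_x\big(Q_I'(I)+Q_S'(S)\big)$.
Let $\rho$ be the exit time of $X$ from $(x_I,x_S)$.
The variable $Q_I'(I)+Q_S'(S)$ vanishes on $\{e_r<\rho\}$.
On $\{e_r\geq\rho\}$ it does not change if the extrema are taken over $[\rho,e_r]$.
As in \cite[Lemma 1]{ams}, the strong Markov property yields
$$
V'(x)=\E_x\big(e^{-r\rho}V'(X_\rho)\big)=\E_xe^{-r\rho}<1,\qquad x_I<x<x_S .
$$
Thus $V(x)-x$ decreases strictly from $\delta$ to $-\delta$ on $[x_I,x_S]$. In particular $\delta>0$, and
$$
2\delta=\int_{x_I}^{x_S}\P_x(x_I<I,\ S<x_S)\,dx=\E\big(u-(S-I)\big)^+ .
$$
So $\delta$ is a positive convex function of $u$ with $\delta(0+)=0$.
Therefore $\dot\delta>0$ and $\delta(\infty)=\infty$, and also $2\dot\delta=\P(S-I\leq u)$.
On the other hand, \eqref{e:dp} and $U_-(0)=1$ give
$$
2\dot\delta=1-p_-b_-(0)-p_+b_+(0)=p_+p_- .
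$$
The functions $p_\pm$ thus never vanish. They tend to $1$ by \eqref{e:asy}, so they are positive.
Then $U_\pm>0$, the functions \eqref{e:A} are increasing, and Proposition \ref{p:ver} applies.

Finally, $x_S'(\delta)=1+\dot c_+/\dot\delta=1+2b_-(0)/p_+$.
By \eqref{e:du} and \eqref{e:dp}, the $u$-derivative of $b_-(0)/p_+$ is $-\mu_-U_+(0)/p_+^2$.
Hence $x_S''(\delta)=-2\mu_-/(p_+^2\dot\delta)$, and likewise $x_I''(\delta)=2\mu_+/(p_-^2\dot\delta)$.
Their product is $-\mu_+\mu_-/\dot\delta^4$, and $1/\dot\delta=x_S'(\delta)-x_I'(\delta)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:2}}

In this subsection and the next we assume $\alpha_+,\alpha_-<1$.

\begin{proof}[Proof of Theorem \ref{t:2}]
Fubini's theorem gives $\int g\,C_+h\,dw_-=\int h\,C_-g\,dw_+$.
We apply this with $(g,h)=(a_-,a_+)$ and with $(g,h)=(b_+,b_-)$, and subtract. The result is
$$
\nu:=\int b_+\,dw_-=\int b_-\,dw_+ .
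$$
By \eqref{e:du},
\begin{equation}\label{e:dmu}
\dot\nu=-\mu_+\mu_-,\qquad\dot\mu_\pm=-\mu_\pm\nu-\int ta_\pm\,dw_\pm .
\end{equation}
Introduce the quadratic polynomials
$$
\Sigma_\pm(z)=(z-\lambda_\pm)(z+\lambda_\mp),\qquad
T_\pm(z)=u\Sigma_\pm(z)+\alpha_\pm(z+\lambda_\mp)-\alpha_\mp(z-\lambda_\pm).
$$
They satisfy $\Sigma_-(z)=\Sigma_+(-z)$ and $T_-(z)=T_+(-z)$.
The density of $w_\pm$ satisfies $\Sigma_\pm w_\pm'=-T_\pm w_\pm$,
and $\Sigma_\pm w_\pm$ vanishes at $\lambda_\pm$ and decays exponentially at $\infty$.
Write $\Sigma_\mp(z)=\Sigma_\pm(t)-\Sigma_\pm'(t)(z+t)+(z+t)^2$ and integrate by parts.
For smooth $g$, with $g$ and $g'$ of polynomial growth, this gives
\begin{equation}\label{e:ibp}
\Sigma_\mp\,(C_\pm g)'=-\int g\,dw_\pm+C_\pm(T_\pm g-\Sigma_\pm g').
\end{equation}
Also $T_-(z)-T_+(t)=(z+t)\big(u(z-t)-T_+'(0)\big)$.
Applying \eqref{e:ibp} to $a_+=1+C_-b_+$ and to $b_+=C_+a_+$, we find that the pair
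$(\Sigma_+a_+',\ T_-b_+-\Sigma_-b_+')$ solves \eqref{e:sys} with data
$$
\Big(-\nu,\quad u\mu_+z+(1-T_+'(0))\mu_+-u\int ta_+\,dw_+\Big).
$$
By \eqref{e:mult}, the pair $(-zb_-,za_-)$ solves \eqref{e:sys} with data $(-\mu_-,z+\nu)$. Put
\begin{equation}\label{e:k}
m_\pm=u\mu_\pm,\qquad n_\pm=\dot m_\pm-T_\pm'(0)\mu_\pm,\qquad k=(u\mu_+\mu_--\nu)/L .
\end{equation}
Uniqueness in Lemma \ref{l:sys}, together with \eqref{e:dmu} and the symmetry between the signs, yields
\begin{align}
\Sigma_\pm a_\pm'&=Lk\,a_\pm+(n_\pm-m_\pm z)\,b_\mp,\label{e:z1}\\
T_\mp b_\pm-\Sigma_\mp b_\pm'&=Lk\,b_\pm+(n_\pm+m_\pm z)\,a_\mp .\label{e:z2}
\end{align}
Let $y_\pm=b_\mp(\lambda_\pm)/a_\pm(\lambda_\pm)>0$ and $y=y_+y_-$.
Evaluate \eqref{e:z1} at $z=\lambda_\pm$ and \eqref{e:z2} at $z=\lambda_\mp$, where $T_\mp=\alpha_\mp L$.
Solving for $m_\pm$ and $n_\pm$, we obtain
\begin{equation}\label{e:mn}
m_\pm=\frac k{y_\pm}+(\alpha_\mp-k)y_\mp,\qquad
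n_\pm=\lambda_\pm(\alpha_\mp-k)y_\mp-\frac{\lambda_\mp k}{y_\pm}.
\end{equation}
In particular,
\begin{equation}\label{e:M}
u^2\mu_+\mu_-=\frac{k^2}y+k(\alpha_++\alpha_--2k)+(\alpha_+-k)(\alpha_--k)y=:\widetilde M(y,k).
\end{equation}
From \eqref{e:du} we have $\dot y_\pm=\lambda_\pm y_\pm-\mu_\mp+\mu_\pm y_\pm^2$, so that
$u\dot y=Luy+(y-1)(m_+y_++m_-y_-)$.
From \eqref{e:dmu}, \eqref{e:k} and $T_+'(0)=-T_-'(0)$ we have
$Lu\dot k=\partial_u(m_+m_-)=n_+m_-+n_-m_+$. Substituting \eqref{e:mn},
\begin{equation}\label{e:jm}
\begin{aligned}
u\dot y&=Luy-2k(y-1)^2+(\alpha_++\alpha_-)y(y-1)=Luy-y\,\partial_k\widetilde M,\\
u\dot k&=(\alpha_+-k)(\alpha_--k)y-k^2/y=y\,\partial_y\widetilde M .
\end{aligned}
\end{equation}
Let $\xi=\sqrt y$ and $\eta=k/\xi$. Then $\widetilde M=M$ and $d\xi\wedge d\eta=\frac12\,d\log y\wedge dk$,
so \eqref{e:jm} becomes \eqref{e:ham}.
Identity \eqref{e:link} follows from \eqref{e:curv} and \eqref{e:M}.
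By \eqref{e:asy}, $\xi=O(e^{-Lu/2})$ and $M=O(u^2e^{-Lu})$.
The smaller factor of $M$ in \eqref{e:K} is therefore $O(ue^{-Lu/2})$, and so is $\eta$.

Lastly, \eqref{e:jm}, in the unknowns $(y,k-\alpha_+)$ and the variable $Lu$, is the Jimbo--Miwa form
\cite[Appendix C]{jm} of the fifth Painlev\'e equation with
$(\theta_0,\theta_1,\theta_\infty)=(\alpha_+,\alpha_-,\alpha_+-\alpha_-)$. This gives the stated parameters.
Only \eqref{e:ham} is used below.
\end{proof}

\subsection{Invariant hypersurfaces}

The flow of \eqref{e:ham} moves arcs in the plane, and hence their jets. We now describe this action algebraically.
Let $R_j=\C(u)[\xi_0,\eta_0,\dots,\xi_j,\eta_j]$, graded by total degree.
Let $\Delta$ be the $\C(u)$-linear derivation of $\bigcup_jR_j$ with
$\Delta\xi_i=\xi_{i+1}$ and $\Delta\eta_i=\eta_{i+1}$.
For $P\in R_0$, let $Z_P$ be the $\C(u)$-linear derivation that commutes with $\Delta$ and satisfies
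$Z_P\xi_0=\partial P/\partial\eta_0$ and $Z_P\eta_0=-\partial P/\partial\xi_0$.
It preserves each $R_j$, and the Jacobi identity reads $[Z_P,Z_Q]=Z_{Z_PQ}$.
We regard $K$ as an element of $R_0$ and put $\D=\partial_u+Z_K$.

\begin{lemma}\label{l:key}
Let $\alpha_+,\alpha_-\in(0,1)$ and $j\geq0$.
No nonzero $H\in R_j$ with zero constant term divides $\D H$.
\end{lemma}

\begin{proof}
Suppose that $\D H=\Lambda H$.
The homogeneous decomposition of $K$ is $K_2+K_4+K_6$, with
$$
K_2=\frac L2\xi_0\eta_0-\frac{(\alpha_+\xi_0+\eta_0)(\alpha_-\xi_0+\eta_0)}{2u},\qquad
K_4=\frac{2\xi_0^2\eta_0^2+(\alpha_++\alpha_-)\xi_0^3\eta_0}{2u}.
$$
So $\D$ commutes with the change of sign of all the $\xi_i,\eta_i$.
Multiplying $H$ by its image under this change, we may assume that $H$ and $\Lambda$ are even.
Write $H=H_d+H_{d+2}+\cdots$, with $H_d\neq0$ and $d>0$, and $\Lambda=\Lambda_0+\Lambda_2+\cdots$.
With $\D_0=\partial_u+Z_{K_2}$, the terms of degrees $d$ and $d+2$ give
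\begin{align}
\D_0H_d&=\Lambda_0H_d,\label{e:h1}\\
(\D_0-\Lambda_0)H_{d+2}+Z_{K_4}H_d&=\Lambda_2H_d.\label{e:h2}
\end{align}
Let $\mathcal P_n$ be the space of forms of degree $n$ in $R_0$, and let
$\mathfrak s_n=\{P\in\mathcal P_n\colon H_d\text{ divides }Z_PH_d\}$.
This is a $\C(u)$-subspace.
It is stable under $\D_0$, by \eqref{e:h1} and $[\D_0,Z_P]=Z_{\D_0P}$.
If $P\in\mathfrak s_4$ and $Q\in\mathfrak s_n$, then $Z_PQ\in\mathfrak s_{n+2}$.

\emph{Step 1: each $\mathfrak s_n$ is $0$ or $\mathcal P_n$.}
Consider the linear system with Hamiltonian $K_2$.
Eliminating $\eta_0$, one finds that $W=\sqrt u\,\xi_0$, as a function of $x=Lu$, solves Whittaker's equation
$$
W''=\Big(\frac14-\frac{\kappa_1}x+\frac{\kappa_2^2-1/4}{x^2}\Big)W,\qquad
\kappa_1=\frac{\alpha_++\alpha_--1}2,\quad\kappa_2=\frac{\alpha_+-\alpha_-}2 .
$$
By a theorem of Martinet and Ramis \cite{mr} (see also \cite[Ch.~2]{morales}), this equation can have a
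nonzero Liouvillian solution only if $\kappa_1+\kappa_2$ or $\kappa_1-\kappa_2$ belongs to $\frac12+\mathbb Z$.
Here $\kappa_1\pm\kappa_2=\alpha_\pm-\frac12\in(-\frac12,\frac12)$.
The linear system has trace zero, and proper algebraic subgroups of $SL_2(\C)$ are virtually solvable.
So its differential Galois group over $\C(u)$ is $SL_2(\C)$.
The differential module $(\mathcal P_n,\D_0)$ is the $n$-th symmetric power of $(\mathcal P_1,\D_0)$,
and its submodules correspond to subrepresentations of the Galois group \cite[Ch.~2]{vps}.
The claim follows because $\operatorname{Sym}^n\C^2$ is irreducible.

\emph{Step 2: $\mathfrak s_4\neq0$.}
Extend the coefficients to the field $\C((1/u))$ of formal Laurent series.
At $u=\infty$ the linear system has the distinct eigenvalues $\pm L/2$,
so it can be diagonalized formally \cite[Ch.~5, Theorem 2.1]{cl}.
That is, there are linear forms $\tilde\xi_0=\xi_0+O(1/u)$ and $\tilde\eta_0=\eta_0+O(1/u)$,
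with coefficients in $\C[[1/u]]$, such that
$\tilde\xi_i=\Delta^i\tilde\xi_0$ and $\tilde\eta_i=\Delta^i\tilde\eta_0$ satisfy
$$
\D_0\tilde\xi_i=\vartheta\tilde\xi_i,\qquad\D_0\tilde\eta_i=-\vartheta\tilde\eta_i,\qquad
\vartheta=\frac L2-\frac{\alpha_++\alpha_-}{2u}.
$$
The determinant of this substitution is constant by Liouville's formula, hence equal to $1$.
So $Z_P$ has the same expression in the new variables.

Give weight $1$ to each $\tilde\xi_i$ and weight $-1$ to each $\tilde\eta_i$.
On a monomial of weight $q$, the operator $\D_0$ replaces the coefficient $g$ by $\dot g+q\vartheta g$.
If $P$ is a monomial, $Z_P$ shifts weights by the weight of $P$.
Divide $H$ by a scalar, so that some monomial of $H_d$ has coefficient $1$, and let $q$ be its weight.
Then \eqref{e:h1} gives $\Lambda_0=q\vartheta$.
A nonzero coefficient $g$ of a monomial of weight $q'$ in $H_d$ satisfies $\dot g/g=(q-q')\vartheta$.
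As $\dot g/g=O(1/u)$, this forces $q'=q$ and $g\in\C$.
So $H_d$ has weight $q$ and constant coefficients.

Now take the part of weight $q$ in \eqref{e:h2}, and in it the coefficient of $1/u$.
The first term contributes nothing, because the derivative of a Laurent series has no term in $1/u$.
The part of weight zero of $K_4$ is $(1/u+O(1/u^2))\,\tilde\xi_0^2\tilde\eta_0^2$.
We conclude that $Z_PH_d=\Lambda_*H_d$, with $P=\tilde\xi_0^2\tilde\eta_0^2$ and a quadratic form $\Lambda_*$.
For the original $H_d$, this equation is a homogeneous linear system over $\C(u)$ in the coefficients of
$P$ and $\Lambda_*$. It has a solution with $P\neq0$ over $\C((1/u))$, and hence it has one over $\C(u)$.

\emph{Step 3: conclusion.}
We have $\mathfrak s_4=\mathcal P_4$.
Since $Z_{\eta_0^4}\xi_0^n\neq0$, Step 1 and induction give $\mathfrak s_n=\mathcal P_n$ for all even $n\geq4$.
Scale $H_d$ so that its coefficients are coprime polynomials in $u$.
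By Gauss's lemma, divisibility is preserved when we put $u=1$.
Let $h$ be an irreducible factor of the resulting nonzero form of degree $d$.
Then $Z_P$ is tangent to the hypersurface $\{h=0\}\subset\C^{2j+2}$ for every even $P\in\C[\xi_0,\eta_0]$
without terms of degree less than $4$.

Choose a smooth point of this hypersurface with $(\xi_0,\eta_0)\neq0$ and, if $j\geq1$, with $(\xi_1,\eta_1)\neq0$.
This is possible because the excluded set has codimension two.
The point is the $j$-jet of an immersed arc $\gamma$ with $\gamma(0)\neq0$.
The value of $Z_P$ at this point is the $j$-jet of
$(\partial P/\partial\eta_0,-\partial P/\partial\xi_0)\circ\gamma$.
Take local coordinates $(s,t)$ in which the arc is $t=0$.
Any covector field $f(s)ds+g(s)dt$ along the arc is the differential there of $P=\int f(s)ds+tg(s)$.
So every vector of $\C^{2j+2}$ is the value of $Z_P$ for some germ $P$ at $\gamma(0)$,
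and only the $(j+1)$-jet of $P$ matters.
Choose a polynomial with this jet that vanishes to high order at $0$ and at $-\gamma(0)$, and add its reflection
through the origin. We obtain an even polynomial of the admitted kind with the same jet.
Hence every vector is tangent to $\{h=0\}$ at a smooth point, which is impossible.
\end{proof}

\subsection{Proof of Theorem \ref{t:1}}

We first find a property of closed forms that survives the change of variable in (C4).
By a \emph{field} we mean a finitely generated extension $F$ of $\C(x)$ that consists of meromorphic germs at one point
and is stable under $D=d/dx$.
Let $\Omega_F$ be the space of K\"ahler differentials of $F$ over $\C$. It is dual to the space of $\C$-derivations of $F$,
and its dimension is the transcendence degree of $F$ over $\C$.
Let $N_F$ be the hyperplane of forms that vanish on $D$.
It is spanned by the forms $df-f'dx$, where $f$ runs over generators of $F$.

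A subspace $N\subset\Omega_F$ is \emph{integrable} if $dN\subset N\wedge\Omega_F$.
Equivalently, its annihilator is closed under brackets. Every hyperplane is integrable.
We call $F$ \emph{reducible} if there are integrable subspaces $0=N_0\subset\dots\subset N_s=N_F$
such that each $N_l$ is spanned by $N_{l-1}$ together with either
\begin{itemize}
\item[(a)] a single form, or
\item[(b)] finitely many forms $\omega_i$ with $d\omega_i\in N_{l-1}\wedge\Omega_F+N_l\wedge N_l$.
\end{itemize}
Integrability and conditions (a) and (b) are preserved when the field is extended,
and when a fixed integrable subspace is added to every $N_l$. Chains can therefore be concatenated.

\begin{lemma}\label{l:red}
Any finite set of germs of $\CF$ at one point is contained in a reducible field.
\end{lemma}

\begin{proof}
The field $\C(x)$ is reducible. By concatenation, so is the compositum of two reducible fields.
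It suffices to check that the germs lying in reducible fields satisfy (C1)--(C4), and (C1) is clear.

(C2) Let $A$ have entries in a reducible field $F$, and let $Y$ be a fundamental matrix.
Then $N_{F(Y)}$ is spanned by $N_F$ and the entries of $\omega=Y^{-1}(dY-AY\,dx)$. We have
$$
d\omega=-\omega\wedge\omega-Y^{-1}\big((dA-A'dx)\wedge dx\big)Y,
$$
so this is a step of type (b).

(C3) The extension $F(f,f')$ is stable under $D$ and has transcendence degree at most one over $F$.
This is a step of type (a).

(C4) Let $F_i$ be a reducible field that contains the $g_{ij}$.
If $x_i$ is not constant, composition with $x_i$ embeds $F_i$ into the meromorphic germs at $x_0$.
Let $F$ be generated over $\C(x)$ by these images.
It contains the values of $\partial\Phi_l/\partial x$ and $\partial\Phi_l/\partial y_i$ along the solution.
By Cramer's rule it contains every $x_i'$, so it is stable under $D$.
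Let $N$ be the span of the images of the $N_{F_i}$.
It is spanned by the forms $d(g\circ x_i)-(g'\circ x_i)\,dx_i$ with $g\in F_i$, so $N\subset N_F$.
Modulo $N$, the space $\Omega_F$ is spanned by $dx,dx_1,\dots,dx_n$, and
$$
\frac{\partial\Phi_l}{\partial x}\,dx+\sum_i\frac{\partial\Phi_l}{\partial y_i}\,dx_i\equiv0,\qquad1\leq l\leq n .
$$
Thus $dx$ spans $\Omega_F/N$, and $N=N_F$. Concatenating the chains of the $F_i$ shows that $F$ is reducible.
\end{proof}

\begin{lemma}\label{l:irr}
Let $(\xi,\eta)$ be the solution in Theorem \ref{t:2}.
At no point $u_0>0$ do the germs of $\xi$ and $\eta$ both lie in a reducible field.
\end{lemma}

\begin{proof}
\emph{Step 1: $\xi$ and $\eta$ are algebraically independent over $\C(u)$.}
Their relations form a prime ideal $\mathfrak p\subset R_0$ that is stable under $\D$.
By analyticity, each relation remains valid for large $u$.
Its constant term is then an exponentially small rational function, hence zero.
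As $\xi\neq0$, the ideal $\mathfrak p$ is strictly contained in $(\xi_0,\eta_0)$.
It thus has height at most one, and is principal. Lemma \ref{l:key} gives $\mathfrak p=0$.

\emph{Step 2: an intermediate foliation.}
Suppose that $\xi,\eta\in F$, with $F$ reducible.
The forms $d\xi-\dot\xi\,du$ and $d\eta-\dot\eta\,du$ span a plane $\Pi\subset N_F$.
We claim that some integrable $N\subset N_F$ meets $\Pi$ in a line.
Let $l$ be the first index with $N_l\cap\Pi\neq0$. If the intersection is a line, take $N=N_l$.
Otherwise $\Pi\subset N_l$, and the step is of type (b).
Choose a basis of $N_l/N_{l-1}$ among the $\omega_i$.
Omitting one basis element gives a hyperplane $N$ of $N_l$ that contains $N_{l-1}$.
It is integrable, since $N_l\wedge N_l\subset N\wedge\Omega_F$.
These hyperplanes intersect in $N_{l-1}$, so one of them does not contain $\Pi$. This proves the claim.

The annihilator $\mathfrak g$ of $N$ is closed under brackets and contains $D=d/du$.
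On $\mathfrak g_0=\{\partial\in\mathfrak g\colon\partial u=0\}$,
the $F$-linear map $\partial\mapsto(\partial\xi,\partial\eta)$ has rank one.
Fix $\zeta\in\{\xi,\eta\}$ and $\partial\in\mathfrak g_0$ with $\partial\zeta=1$.
Let $\mathfrak h$ be the set of elements of $\mathfrak g_0$ that kill $\zeta$,
and let $F_0\subset F$ be their common kernel.
Because the rank is one, $F_0\supset\C(u,\xi,\eta)$, and in particular $D\zeta\in F_0$.
Evaluating brackets on $u$ and $\zeta$, we see that
$$
[\mathfrak h,\partial]\subset\mathfrak h,\qquad[\mathfrak h,D]\subset\mathfrak h,\qquad
[D,\partial]-\ell\partial\in\mathfrak h,\quad\text{where }\ell=-\partial D\zeta .
$$
So $\partial$ and $D$ preserve $F_0$, we have $\ell\in F_0$, and $[D,\partial]=\ell\partial$ on $F_0$.

\emph{Step 3: an invariant hypersurface.}
Adjoin indeterminates $v_0,v_1,\dots$ to $F_0$, and extend the two derivations by
$$
\partial v_i=v_{i+1},\qquad Dv_0=-\ell v_0,\qquad Dv_{i+1}=\partial(Dv_i)+\ell v_{i+1}.
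$$
The relation $[D,\partial]=\ell\partial$ persists, so $v_0\partial$ commutes with $D$.
Consider the homomorphism of $\C(u)$-algebras
$$
\iota_j\colon R_j\to F_0[v_0,\dots,v_{j-1}],\qquad
\xi_i\mapsto(v_0\partial)^i\xi,\quad\eta_i\mapsto(v_0\partial)^i\eta .
$$
By \eqref{e:ham}, it satisfies $\iota_j\D=D\iota_j$.
Over $\C(u)$, the transcendence degree of the source is $2j+2$, and that of the target is $j$ plus a constant.
So there is a first $j$ for which $\iota_j$ is not injective, and $j\geq1$ by Step 1.

The element $(v_0\partial)^j\zeta$ equals $v_0^{j-1}v_{j-1}$ plus terms without $v_{j-1}$.
It is therefore transcendental over the image of $\iota_{j-1}$,
and the image of $\iota_j$ has transcendence degree $2j+1$.
Hence $\ker\iota_j$ is a prime ideal of height one, generated by some $H\neq0$, and $H$ divides $\D H$.
Putting all $v_i=0$ in $\iota_jH=0$ gives $H(\xi,\eta,0,\dots,0)=0$.
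By Step 1, $H$ has zero constant term. This contradicts Lemma \ref{l:key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:1}]
Part (i) is contained in Lemma \ref{l:game}.

For (ii) we may assume, by symmetry, that $\alpha_+=1$.
Then $w_+$ is the mass $\epsilon=\lambda_+e^{-\lambda_+u}/\hat f_-(\lambda_+)$ at $\lambda_+$.
Let $B=U_+(\lambda_+)$ and $J_{ij}=\int t^{-i}(t+\lambda_+)^{-j}w_-(dt)$.
As $U_\pm(0)=1$, the system \eqref{e:sys} reads
$$
U_-(z)=1-\frac{\epsilon Bz}{\lambda_+(z+\lambda_+)},\qquad U_+(z)=1-z\int\frac{U_-(t)}{t(z+t)}\,w_-(dt).
$$
Together with \eqref{e:U0}, this gives
\begin{equation}\label{e:one}
B=\frac{1-\lambda_+J_{11}}{1-\epsilon J_{02}},\qquad
c_+=-J_{20}+\frac{\epsilon BJ_{11}}{\lambda_+},\qquad c_-=-\frac{\epsilon B}{\lambda_+^2}.
\end{equation}
The denominator is positive, because $\epsilon J_{02}$ is the eigenvalue of the contraction $C_+C_-$
on the function $1/(z+\lambda_+)$. Furthermore,
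$$
(-\partial_u)^i(\lambda_+-\partial_u)^jJ_{ij}=J_{00}=f_-(u)-f_-'(u)/\lambda_+ ,
$$
so $J_{ij}\in\CF$ by (C3).
The three functions of $u$ in \eqref{e:thr} thus have a closed form.
Since $\dot\delta>0$, rule (C4) gives (ii).

For (iii), suppose that $x_I,x_S\in\CF$ at $\delta_0$, and let $u_0=x_S(\delta_0)-x_I(\delta_0)$.
By (C4), the inverse $\delta(u)$ of $x_S-x_I$ is in $\CF$ at $u_0$, and then so is $\mu_+\mu_-$, by \eqref{e:curv}.
From \eqref{e:dmu} and \eqref{e:k} we get $\nu,k\in\CF$.
Multiplied by $y=\xi^2$, equation \eqref{e:M} is a polynomial equation for $\xi$ with coefficients in $\CF$.
It is nontrivial, as $k^2$ and $(\alpha_+-k)(\alpha_--k)$ cannot both vanish.
So $\xi$ and $\eta=k/\xi$ are in $\CF$. This contradicts Lemmas \ref{l:red} and \ref{l:irr}.
\end{proof}

\section{Three familiar processes}\label{s:ex}

\subsection{Brownian motion}
Take $\alpha_\pm=1$ and $\lambda_\pm=\lambda$.
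Then \eqref{e:one} gives $B=1/(1+e^{-\lambda u})$, and \eqref{e:thr} becomes
$$
x_S-\delta=\lambda^{-1}\tanh(\lambda x_S),\qquad x_I=-x_S .
$$
For the standard Brownian motion with $r=\delta=1$ we have $\lambda=\sqrt2$ and $x_S\approx1.6955$,
in agreement with the numerical example in \cite{ams}.

\subsection{Normal inverse Gaussian process}
A normal inverse Gaussian process with zero location (drift) parameter has exponent
$$
\Psi(z)=d\Big(\sqrt{a^2-b^2}-\sqrt{a^2-(b+z)^2}\Big),\qquad d>0,\quad|b|<a .
$$
For the discount rate $r=d\sqrt{a^2-b^2}$, this is \eqref{e:psi} with $\alpha_\pm=1/2$ and $\lambda_\pm=a\mp b$.
At this rate the max player, acting alone, would stop at the level $\delta+1/(2(a-b))$.
By Theorem \ref{t:1}(iii), the pair of thresholds of the game has no closed form.

\subsection{Relativistic stable process}
The choice $\alpha_\pm=\alpha\in(0,1)$ and $\lambda_\pm=\lambda$ gives the symmetric exponent
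$\Psi(z)=r-r(1-z^2/\lambda^2)^\alpha$.

\begin{corollary}
For this process and this $r$, the threshold $x_S(\delta)=-x_I(\delta)$ has no closed form at any $\delta_0>0$.
The distribution function $\P(S-I\leq u)$ of the range has no closed form at any $u_0>0$.
\end{corollary}

\begin{proof}
The first statement follows from Theorem \ref{t:1}(iii) and symmetry.
If the second failed, then $\delta(u)$ would be in $\CF$ by \eqref{e:curv} and (C3).
So would its inverse, which is $2x_S$.
\end{proof}

\section{Conclusions}\label{s:con}

For gamma Wiener--Hopf factors with shapes in $(0,1]$, the affine game always falls within the scope of the
verification theorem of \cite{ams}.
Its pair of thresholds has a closed form, in the sense of Definition \ref{d:cf},
exactly when one of the factors is exponential.
Elementary laws for the supremum and the infimum are therefore not enough to extend the finite systems of equations
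of \cite{ams}, even with the classical special functions allowed by that definition.
With jumps in both directions, a nonlinear special function is needed already in this family.
The proof uses the discount rate at which the factors are gamma laws,
and we make no claim about the same processes at other rates.

\begin{thebibliography}{99}

\bibitem{ams} Aspirot, L., Mordecki, E., and Sosa, A. (2024).
Dynkin games for L\'evy processes. arXiv preprint, October 2024.

\bibitem{ab} Atas, Y.~Y. and Bogomolny, E. (2011).
Painlev\'e solution of an integral equation. arXiv:1109.4787.

\bibitem{bk} Baurdoux, E. and Kyprianou, A. (2008).
The McKean stochastic game driven by a spectrally negative L\'evy process.
{\em Electron. J. Probab.}, 13:173--197.

\bibitem{bertoin} Bertoin, J. (1996). {\em L\'evy Processes}. Cambridge University Press.

\bibitem{casale} Casale, G. (2009).
Une preuve galoisienne de l'irr\'eductibilit\'e au sens de Nishioka--Umemura de la premi\`ere \'equation de Painlev\'e.
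{\em Ast\'erisque}, 323:83--100.

\bibitem{cd} Casale, G. and Davy, D. (2020).
Sp\'ecialisation du groupo\"ide de Galois d'un champ de vecteurs. arXiv:2004.09122.

\bibitem{cw} Casale, G. and Weil, J.-A. (2018).
Galoisian methods for testing irreducibility of order two nonlinear differential equations.
{\em Pacific J. Math.}, 297:299--337. arXiv:1504.08134.

\bibitem{cik} Claeys, T., Its, A., and Krasovsky, I. (2011).
Emergence of a singularity for Toeplitz determinants and Painlev\'e V.
{\em Duke Math. J.}, 160:207--262. arXiv:1004.3696.

\bibitem{cl} Coddington, E.~A. and Levinson, N. (1955).
{\em Theory of Ordinary Differential Equations}. McGraw-Hill.

\bibitem{dlt} Darling, D.~A., Liggett, T., and Taylor, H.~M. (1972).
Optimal stopping for partial sums. {\em Ann. Math. Statist.}, 43:1363--1368.

\bibitem{dynkin} Dynkin, E.~B. (1969).
A game-theoretic version of an optimal stopping problem. {\em Dokl. Akad. Nauk SSSR}, 185:16--19.

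\bibitem{ep} Ekstr\"om, E. and Peskir, G. (2008).
Optimal stopping games for Markov processes. {\em SIAM J. Control Optim.}, 47:684--702.

\bibitem{flags} Flags of foliations and transversal imprimitivity of the Painlev\'e equations (2026).
arXiv:2612.27415.

\bibitem{gk} Gapeev, P.~V. and K\"uhn, C. (2005).
Perpetual convertible bonds in jump-diffusion models. {\em Statist. Decisions}, 23:15--31.

\bibitem{jm} Jimbo, M. and Miwa, T. (1981).
Monodromy preserving deformation of linear ordinary differential equations with rational coefficients II.
{\em Physica D}, 2:407--448.

\bibitem{kemperman} Kemperman, J.~H.~B. (1963).
A Wiener--Hopf type method for a general random walk with a two-sided boundary.
{\em Ann. Math. Statist.}, 34:1168--1193.

\bibitem{ks} Kyprianou, A.~E. and Surya, B.~A. (2005).
On the Novikov--Shiryaev optimal stopping problems in continuous time.
{\em Electron. Commun. Probab.}, 10:146--154.

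\bibitem{mr} Martinet, J. and Ramis, J.-P. (1989).
Th\'eorie de Galois diff\'erentielle et resommation.
In Tournier, E., editor, {\em Computer Algebra and Differential Equations}, pages 117--214. Academic Press.

\bibitem{morales} Morales-Ruiz, J.~J. (1999).
{\em Differential Galois Theory and Non-Integrability of Hamiltonian Systems}. Birkh\"auser.

\bibitem{mo} Mordecki, E. and Oli\'u, F. (2021).
Two-sided optimal stopping for L\'evy processes. {\em Electron. Commun. Probab.}, 26:1--12.

\bibitem{myers} Myers, J.~M. (1965).
Wave scattering and the geometry of a strip. {\em J. Math. Phys.}, 6:1839--1846.

\bibitem{vps} van der Put, M. and Singer, M.~F. (2003).
{\em Galois Theory of Linear Differential Equations}. Springer.

\bibitem{rogers} Rogers, L.~C.~G. (1983).
Wiener--Hopf factorization of diffusions and L\'evy processes.
{\em Proc. London Math. Soc.}, 47:177--191.

\bibitem{tw} Tracy, C.~A. and Widom, H. (1994).
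Fredholm determinants, differential equations and matrix models. {\em Comm. Math. Phys.}, 163:33--72.

\bibitem{umemura} Umemura, H. (1990).
Second proof of the irreducibility of the first differential equation of Painlev\'e.
{\em Nagoya Math. J.}, 117:125--171.

\bibitem{watanabe} Watanabe, H. (1995).
Solutions of the fifth Painlev\'e equation I. {\em Hokkaido Math. J.}, 24:231--267.

\end{thebibliography}

\end{document}
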